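# How often can the Skipping Sampler accept? Isoperimetric inequalities for the skipping chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skipping Sampler of Moriarty, Vogrinc and Zocca accepts at least as often as Random Walk Metropolis, and on a fragmented support it can accept far more often. We ask how large its acceptance rate can be. For every radially symmetric proposal, every halting regime and every target density on $\mathbb R^d$, we show that its stationary rejection rate is at least $1-O((\log d/d)^{1/6})$ times that of Random Walk Metropolis on the symmetric decreasing rearrangement of the target. For isotropic Gaussian proposals we prove Riesz and Faber–Krahn inequalities for the skipping kernel on arbitrary measurable sets. Their errors vanish as $d\to\infty$, and balls attain them in the limit. The error factor in the first result cannot be removed in general. We remove it in every dimension $d\ge2$ when the jump length has a decreasing hazard rate.

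**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; acceptance rate; isoperimetric inequality; optimal transport.

**MSC-class:** 65C05, 60E15 (primary); 60J05, 49Q22 (secondary).

## 1 Introduction

This article concerns the Skipping Sampler of Moriarty, Vogrinc and Zocca [1], an algorithm for target densities

$$\pi=\frac{\rho\,1_C}{\rho(C)},$$

with $C\subset\mathbb R^d$ an arbitrary measurable set. A random walk proposal that misses $C$ is extended by further jumps in the same direction, until it re-enters $C$ or is halted.

It is proved in [1] that on $C$ the resulting proposal density dominates that of Random Walk Metropolis (RWM). The acceptance rate can therefore only rise. It rises from 36% to 45% in the slice sampling experiment of [1], and from 26% to 44% in a 50-dimensional experiment of [2]. On suitable sets it rises from nearly zero to nearly one (Section 4.1).

We ask for a bound in the other direction. *Given the proposal and the volume of $C$, for which set does the sampler accept most often?* Skipping is useless on a ball, since a ray that leaves never returns. A scattered set offers each proposal many chances. Nevertheless, we show that the ball is asymptotically optimal in high dimension, uniformly over all radial proposals and all measurable sets. For Gaussian proposals it also asymptotically maximises the flow between two sets of given volumes and the probability of a run of acceptances. For jumps with a decreasing hazard rate it is exactly optimal in every dimension.

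### 1.1 Background and related work

For RWM with a radially decreasing proposal, optimality of the ball is the Riesz rearrangement inequality [3, Theorem 3.7]. High-dimensional limits of the RWM acceptance rate are known for smooth product targets [4] and for spherically symmetric targets [5]. Recent guarantees for non-convex sampling assume isoperimetry and volume growth [6]. We assume nothing about the target.

The rejection rate of the Skipping Sampler is governed by the volume swept out by translates of $C$. Peres and Sousi [7] showed that balls minimise this volume for Brownian motion, and Drewitz, Sousi and Sun [8] proved rearrangement inequalities for Lévy processes. Their arguments use independent increments, whereas all increments of the skipping chain share one direction.

The closest relative of our Theorem 3.1(i) is Neeman's extension [9] of Borell's noise stability theorem. It concerns Gaussian measure and jointly Gaussian points with nonnegative correlations. It does not cover the skipping kernel, which requires some points to lie in $C$ and others to lie outside it.

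Our main tool descends from Gromov's transport proof of the isoperimetric inequality [10] and Barthe's use of the Brenier map [11]. We combine transport with a Fourier estimate that disposes of the sparse part of a set. The exact result uses the classical link between projections and Riesz energy [12]. Its Lemma 5.4 belongs to the family of X-ray rearrangement inequalities studied by Christ [13] and by Baernstein and Loss [14].

Section 2 fixes notation and Section 3 states the results. Section 4 contains examples, and Section 5 the proofs.

## 2 The skipping chain and its rejection rate

**Assumption 2.1.** The dimension is $d\ge2$ and the underlying proposal density $q$ is radially symmetric.

Elliptical proposals reduce to this case by a linear change of variables. All sets below are Borel.

### 2.1 Skipping chain

Let $\Phi$ be uniform on $\mathbb S^{d-1}$. Independently, let $R_1,R_2,\dots$ be i.i.d. copies of the length of a draw from $q$, with density $p$, distribution function $F$ and tail $\bar F=1-F$. Under $\mathbb P_x$ put

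$$S_k=R_1+\dots+R_k,\qquad Z_k=x+S_k\Phi,\qquad T_D=\inf\{k\ge1:Z_k\in D\}.$$

A halting regime provides an index $K\in\mathbb N\cup\{\infty\}$, independent of the jump lengths. Its law may depend on the direction, but must be the same for $\varphi$ and $-\varphi$. The skipping proposal is $Z=Z_{T_C\wedge K}$. If $T_C\wedge K=\infty$, we regard $Z$ as a point outside $C$.

On $C\times C$ this proposal has a symmetric density. For bounded $K$ this is [1, Corollary 5.3], and the general case follows by monotone convergence.

### 2.2 Rejection rates

We treat together the two algorithms of [1].

- The *Skipping Sampler*, for a density $\pi$ vanishing outside $C$, accepts $Z$ with probability $\min\{1,\pi(Z)/\pi(x)\}$.
- The *Hybrid Slice Sampler with skipping*, for any density $\pi$, draws $H$ uniformly from $(0,\pi(x))$. It then makes one skipping step for the uniform law on $\{\pi>H\}$.

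For either algorithm, $\operatorname{rej}(\pi)$ is the probability that a step started from $\pi$ is rejected. We write $\operatorname{rej}_0(\pi)$ for the same probability under RWM with proposal $q$.

### 2.3 Rearrangement and capacity

For a set $D$ of finite volume $|D|$, let $D^*$ be the centred open ball of that volume and $r(D)$ its radius. The rearrangement $\pi^*$ is the density with $\{\pi^*>s\}=\{\pi>s\}^*$ for all $s>0$. The capacity of $D$ for the skipping chain is

$$\operatorname{cap}(D)=\int_D\mathbb P_x(T_D=\infty)\,dx.$$

## 3 Main results

Throughout,

$$\varepsilon_d=c_0\left(\frac{\log d}{d}\right)^{1/6},$$

where $c_0$ is a sufficiently large absolute constant.

**Theorem 3.1 (A ceiling on the acceptance rate).**

i) If $0<|D|<\infty$ and $\Lambda\subset\mathbb R$ is finite, then

$$\mathbb E\Big|\bigcup_{t\in\Lambda}(D-t\Phi)\Big|\ \ge\ (1-\varepsilon_d)\,\Big|\bigcup_{t\in\Lambda}(D^*-te_1)\Big|.$$

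ii) Under Assumption 2.1, for both algorithms, every target and every halting regime,

$$\operatorname{rej}(\pi)\ \ge\ (1-\varepsilon_d)\operatorname{rej}_0(\pi^*).$$

The error is relative and does not depend on the step size. For the uniform law on a ball we have $\operatorname{rej}=\operatorname{rej}_0$, so the bound is asymptotically attained.

For Gaussian proposals we can control the whole kernel. Given $\ell>0$, let $W,W_1,W_2,\dots$ be i.i.d. with $\log W\sim\mathcal N(-\ell^2/2,\ell^2)$. Writing $\mathsf N$ for the standard normal distribution function, set

$$J_\ell(a,b)=\mathbb E\min(a,bW)=a\,\mathsf N\Big(\frac{\log(b/a)}\ell-\frac\ell2\Big)+b\,\mathsf N\Big(\frac{\log(a/b)}\ell-\frac\ell2\Big).$$

**Theorem 3.2 (Riesz and Faber–Krahn inequalities).** Let $q=\mathcal N(0,\sigma^2I)$, and let $C$ and the halting regime be arbitrary.

i) If $A,B\subset C$ have positive finite volume and $0<\ell\le\sigma d/r(A\cup B)$, then

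$$\int_A\mathbb P_x(Z\in B)\,dx\le J_\ell(|A|,|B|)+\varepsilon_d(|A|+|B|).$$

Suppose now that $0<|C|<\infty$, that $\pi$ is uniform on $C$, and that $\ell=\sigma d/r(C)$.

ii) Started from $\pi$, the sampler accepts all of its first $n$ proposals with probability at most

$$\mathbb E\min(1,\,W_1,\,W_1W_2,\,\dots,\,W_1\cdots W_n)+2n\varepsilon_d.$$

iii) The operator $Qf(x)=\mathbb E_x[f(Z);Z\in C]$ on $L^2(C)$ satisfies

$$\|Q\|\le e^{-\ell^2/8}+3\sqrt{\varepsilon_d}.$$

iv) Fix $\ell$, $n$ and $|A|/|B|$. Let $A,B$ be concentric balls, with $C=A\cup B$ of unit volume. As $d\to\infty$, the quantities bounded in (i)–(iii) converge to the main terms of their bounds.

Part (i) also applies when $C$ has infinite volume. Up to the error term, no conditioning set can make a region retain skipping proposals better than a ball retains ordinary ones.

The factor $1-\varepsilon_d$ in Theorem 3.1 cannot be replaced by $1$ for all radial proposals (Section 4.3). Our last result gives a class for which it can. Say that the jumps have a *decreasing hazard rate* if $\bar F>0$ and $p/\bar F$ is nonincreasing on $(0,\infty)$. Then $p$ is positive and nonincreasing, and we take it right-continuous. This class contains the exponential jumps suggested in [2], and all their mixtures.

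**Theorem 3.3 (Exact inequality).** Suppose that Assumption 2.1 holds and that the jumps have a decreasing hazard rate. Then for both algorithms, every target and every halting regime,

$$\operatorname{rej}(\pi)\ge\operatorname{rej}_0(\pi^*).$$

If $\pi$ is uniform on $C$ and $r=r(C)$, then

$$\operatorname{rej}(\pi)-\operatorname{rej}_0(\pi^*)\ \ge\ c_d\,r\,p(2r)\,\alpha(C)^2,\qquad \alpha(C)=\inf_y\frac{|C\,\triangle\,(C^*+y)|}{|C|},$$

where $c_d>0$ depends only on $d$. Thus, up to null sets, balls are the only optimal sets of a given volume.

## 4 Examples and discussion

### 4.1 Example 1: A ball with hyper-strips removed

Let $B$ be a ball, let $0<\theta<1$, and let $C_n=\{x\in B: nx_1\bmod 1<\theta\}$. Take the uniform target, $K=\infty$ and exponential jumps of mean $\mu$. The $S_k$ then form a Poisson process, so a line meeting $C_n$ in total length $w$ contributes $\mu(1-e^{-w/\mu})$ to the capacity.

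As $n\to\infty$, these lengths converge almost everywhere to $\theta$ times the chords of $B$. The skipping acceptance rate therefore converges to that of RWM on $B$ with mean jump $\mu/\theta$, which is close to one for small $\mu$. The limiting RWM acceptance rate is at most $\theta$. Hence our bounds cannot be obtained by comparison with RWM on the same set.

### 4.2 Example 2: Product targets

Let $\pi=\pi_1^{\otimes d}$, where $\pi_1$ is any density on $\mathbb R$ with $\int\pi_1|\log\pi_1|<\infty$. Let $h$ be its entropy and $\tau^2=e^{2h}/(2\pi e)$ its entropy power. Take $q=\mathcal N(0,s^2I/d)$. Then for both algorithms

$$\limsup_{d\to\infty}\,(1-\operatorname{rej}(\pi))\le2\mathsf N\Big(-\frac{s}{2\tau}\Big).\tag{1}$$

To see this, note that $\operatorname{rej}_0(\pi^*)$ is the mean RWM rejection rate on the ball $\{\pi>H\}^*$, where $H$ is the stationary slice height. This ball has volume at most $1/H$, and $-d^{-1}\log H\to h$ in probability. Its radius is therefore at most $(\tau+o(1))\sqrt d$ with probability tending to one. The rejection rate on a centred ball is $\mathbb P(|z_1|<R_1/2)$, with $z$ uniform on the ball. Since $R_1\to s$, Theorem 3.1 gives (1).

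For smooth $\pi_1$ with Fisher information $\mathcal I$, the RWM acceptance rate tends to $2\mathsf N(-s\sqrt{\mathcal I}/2)$ [4]. Skipping can thus at best replace Fisher information by reciprocal entropy power in this formula, however rough or multimodal $\pi_1$ is.

### 4.3 Example 3: The error term is needed

Let $q$ be uniform on the unit ball and let $K\ge2$. Let $C$ consist of two disjoint closed balls inside a ball of radius $1/2$. RWM has the same acceptance rate on $C$ and on $C^*$, because both have diameter at most one. Skipping adds moves that cross the gap in two jumps. Hence $\operatorname{rej}(\pi)<\operatorname{rej}_0(\pi^*)$ in every dimension.

We do not know whether the exact inequality holds for Gaussian proposals in fixed dimension $d\ge2$. We have not optimised $\varepsilon_d$, and do not claim that it is small in moderate dimensions. Acceptance rates also do not determine mixing: a few skips between distant components can be very valuable.

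## 5 Proofs

In Sections 5.1–5.3 we write

$$\eta=(\log d/d)^{1/6},\qquad m=\eta d,\qquad L=4\sqrt{\log d}.$$

The letter $c$ denotes absolute constants that may change from line to line. We may assume that $d$ exceeds an absolute constant, since $c_0$ can be chosen to make the bounds trivial for smaller $d$. The space $\mathbb R^d\times\mathbb S^{d-1}$ carries the product of Lebesgue measure and the law of $\Phi$.

### 5.1 A vector field that expands along most lines

When $D$ is a ball, the component $\varphi\cdot x$ increases at unit speed along each line of direction $\varphi$. The following proposition provides a substitute for the field $x$ on any set.

**Proposition 5.1.** Let $r(D)=\sqrt d$. There are a partition $D=D_1\cup D_2$, a measurable map $V:D\to\mathbb R^d$ with

$$e^{-\eta}\sqrt d\le|V|\le e^{3\eta}\sqrt d,\tag{2}$$

and a set $\mathcal E\subset D_1\times\mathbb S^{d-1}$ of measure at most $\eta^2|D|$, with the following properties.

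i) If $x,\,x+t\varphi\in D_1$, $t\ge\eta$ and $(x,\varphi)\notin\mathcal E$, then

$$\varphi\cdot\big(V(x+t\varphi)-V(x)\big)\ge(1-9\eta)(t\wedge L).$$

ii) For every $t\ne0$,

$$\mathbb E|D_2\cap(D+t\Phi)|\le c\,\eta^4t^{-2}|D|.$$

*Proof.* **Construction.** Let $G$ be a standard Gaussian vector, let $\delta^2=L^2/m$, and put $f(x)=\mathbb P(x+\delta G\in D)$. Then $\int f=|D|$, and $f$ is continuous and vanishes at infinity. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$f(x)^2\le e^{|h|^2/\delta^2}f(x+h).$$

Thus $f\ge e^{-3m}$ on the open $L$-neighbourhood of $\{f\ge e^{-m}\}$. This neighbourhood is bounded and has volume at most $e^{3m}|D|$. Enlarge it to a bounded open set $\Omega$ of exactly that volume.

By Brenier's theorem [15], there is a convex function $u$ whose gradient sends Lebesgue measure on $\Omega$ to Lebesgue measure on $\Omega^*$. This ball has radius $e^{3\eta}\sqrt d$. By McCann's change of variables theorem [16, Theorem 4.4], the Alexandrov Hessian satisfies $\det\nabla^2u=1$ almost everywhere on $\Omega$.

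Let $D_1$ consist of the points $x\in D$ at which $f(x)\ge e^{-m}$ and $\nabla u(x)$ exists and obeys (2). Put $V=\nabla u$ on $D_1$ and $V=\sqrt d\,e_1$ on $D_2=D\setminus D_1$. The subset of $\Omega$ on which $|\nabla u|<e^{-\eta}\sqrt d$ has volume $e^{-m}|D|$. Since $f\le1$, it follows that

$$\int_{D_2}f\le2e^{-m}|D|.\tag{3}$$

**Proof of (i).** For a positive definite matrix $M$, computing the volume of $\{x:x^TMx\le1\}$ in polar coordinates gives

$$\mathbb E(\Phi^TM\Phi)^{-d/2}=(\det M)^{-1/2}.$$

Call $(y,\varphi)\in\Omega\times\mathbb S^{d-1}$ *flat* if $\nabla^2u(y)$ does not exist or $\varphi^T\nabla^2u(y)\varphi<e^{-8\eta}$. By Markov's inequality, the flat pairs have measure at most $e^{-4m}|\Omega|=e^{-m}|D|$.

For $x\in D_1$, let $b(x,\varphi)$ be the length of the set of $s\in(0,L)$ for which $(x+s\varphi,\varphi)$ is flat. All these points $x+s\varphi$ lie in $\Omega$. By Fubini's theorem, the integral of $b$ is at most $Le^{-m}|D|$. Hence $\mathcal E=\{b>\eta^2\}$ has measure at most $L\eta^{-2}e^{-m}|D|\le\eta^2|D|$.

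The function $s\mapsto u(x+s\varphi)$ is convex, so the increase of its derivative is at least the integral of its pointwise second derivative. Under the hypotheses of (i), this increase is at least

$$e^{-8\eta}(t\wedge L-\eta^2)\ge(1-9\eta)(t\wedge L).$$

**Proof of (ii).** Define

$$\nu(d\xi)=(2\pi)^{-d}|D|^{-1}|\widehat{1_{D_2}}(\xi)|^2\,d\xi,$$

a measure of mass at most one. Plancherel's theorem and (3) give $\int e^{-\delta^2|\xi|^2/2}\,d\nu\le2e^{-m}$. Therefore

$$\nu(|\xi|\le m/L)\le2e^{-m/2}.$$

The density of $\nu$ is at most $(2\pi)^{-d}|D|$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Splitting at $|\xi|=1$ and $|\xi|=m/L$, we obtain

$$\int|\xi|^{-4}d\nu\le\frac d{d-4}\Big(\frac e{\sqrt d}\Big)^d+2e^{-m/2}+\frac{L^4}{m^4}\le\frac{2L^4}{m^4}.$$

The coordinate $\Phi_1$ has density $k(s)=\kappa_d(1-s^2)_+^{(d-3)/2}$ with $\kappa_d\le\sqrt d$. The derivative $k'$ is odd, vanishes at $\pm1$, and has one extremum in $(0,1)$. Consequently

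$$\|k''\|_1=4\max|k'|\le4\kappa_d\,d\max_{s\ge0} se^{-(d-5)s^2/2}\le cd.$$

Two integrations by parts give $|\mathbb Ee^{it\xi\cdot\Phi}|\le cd/(t^2|\xi|^2)$. By Plancherel and Cauchy–Schwarz,

$$\mathbb E|D_2\cap(D+t\Phi)|\le\frac{cd}{t^2}|D|\Big(\int|\xi|^{-4}d\nu\Big)^{1/2}\le\frac{c\,dL^2}{m^2t^2}|D|.$$

Finally, $dL^2/m^2=16\eta^4$. ∎

### 5.2 Proof of Theorem 3.1

**(i)** By scaling, assume that $r(D)=\sqrt d$. Write $\Xi(\Lambda)=|\bigcup_{t\in\Lambda}(D^*-te_1)|$.

*Step 1: separating the points.* Choose greedily from the left a subset $\Lambda'=\{t_1<\dots<t_n\}$ of $\Lambda$ whose gaps are at least $\eta$ and which satisfies $\Lambda\subset\Lambda'+[0,\eta]$. Put $g_i=t_{i+1}-t_i$ and $g_0=g_n=\infty$.

Consider a line parallel to $e_1$ that meets $D^*$ in a chord of length $w$. On this line the union for $\Lambda'$ has length $\sum_{i=1}^n\min(w,g_i)$. The union for $\Lambda$ has length at most

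$$\sum_{i=1}^n\min(w+\eta,g_i)\le\sum_{i=1}^n\big(\min(w,g_i)+\eta1_{\{w<g_i\}}\big).$$

If the line is chosen uniformly among these lines, then

$$\mathbb P(w<g)=1-\big(1-g^2/(4d)\big)_+^{(d-1)/2}\le g^2/8.$$

Hence $\mathbb P(w<g)\le g\wedge1\le\frac87\mathbb E\min(w,g)$, and so $\Xi(\Lambda)\le(1+2\eta)\Xi(\Lambda')$. It suffices to treat $\Lambda=\Lambda'$.

*Step 2: the ball.* For $z$ uniform on $D^*$, put

$$\psi(t)=\mathbb P(|z_1|<t/2),\qquad\chi(t)=\mathbb P(\sqrt d\,|\Phi_1|<t/2).$$

Both functions are concave on $[0,\infty)$. Assigning each point of a union of balls to its nearest centre gives

$$\Xi(\Lambda)=\frac{|D|}2\sum_{i=1}^n\big(\psi(g_{i-1})+\psi(g_i)\big).\tag{4}$$

Chebyshev's inequality gives $\psi(4)\ge3/4$, so $\psi(\eta)\ge3\eta/16$ and

$$n\eta|D|\le c\,\Xi(\Lambda).\tag{5}$$

By concavity, $\psi(t)=\mathbb E\chi(t\sqrt d/|z|)\le\frac d{d-1}\chi(t)$. The standard bound for spherical caps gives $\chi(L)\ge1-2e^{-L^2/8}=1-2d^{-2}$. Since $\chi(g\wedge L)\ge\chi(g)\chi(L)$, we obtain

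$$\chi(g\wedge L)\ge(1-\eta)\psi(g)\qquad(0<g\le\infty).\tag{6}$$

*Step 3: marking.* Apply Proposition 5.1 and put $h_i=\frac12(1-9\eta)(g_i\wedge L)$. Given $(y,\varphi)$, write $x_i=y+t_i\varphi$. Call the index $i$ *marked* if

$$x_i\in D\quad\text{and}\quad-h_i<\varphi\cdot V(x_i)<h_{i-1}.$$

Let $N(y,\varphi)$ be the number of marked indices. For $x\in D$, (2), concavity and (6) give

$$\mathbb P\big(0\le\Phi\cdot V(x)<h_i\big)\ge\tfrac12\chi(2e^{-3\eta}h_i)\ge\tfrac12(1-c\eta)\psi(g_i).$$

By (4), the integral of $N$ is therefore at least $(1-c\eta)\Xi(\Lambda)$.

If $i<j$ are both marked, then

$$\varphi\cdot\big(V(x_j)-V(x_i)\big)<h_{j-1}+h_i\le(1-9\eta)\big((t_j-t_i)\wedge L\big).$$

By Proposition 5.1(i), either $(x_i,\varphi)\in\mathcal E$ or one of $x_i,x_j$ lies in $D_2$. Apply this to each pair of consecutive marked indices to get

$$N\le1_{\{\text{some }x_i\in D\}}+\sum_i1_{\mathcal E}(x_i,\varphi)+\sum_{i\ne j}1_{D_2}(x_i)1_D(x_j).$$

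The first term integrates to the expected volume that we wish to bound. The second integrates to at most $n\eta^2|D|$. Since $|t_i-t_j|\ge\eta|i-j|$, Proposition 5.1(ii) bounds the integral of the third by $cn\eta^2|D|$. By (5), both errors are at most $c\eta\,\Xi(\Lambda)$. This proves (i).

Part (ii) uses the following reduction.

**Lemma 5.2.** Let $D_s=\{\pi>s\}$. For both algorithms and every halting regime,

$$\operatorname{rej}(\pi)\ge\int_0^\infty\operatorname{cap}(D_s)\,ds,\qquad\operatorname{rej}_0(\pi^*)=\int_0^\infty\operatorname{cap}(D_s^*)\,ds.$$

*Proof.* The Skipping Sampler has acceptance rate

$$\int\mathbb E_x\min\{\pi(x),\pi(Z)\}\,dx=\int_0^\infty\!\!\int_{D_s}\mathbb P_x(Z\in D_s)\,dx\,ds.$$

The right side is also the acceptance rate of the slice sampler, if $Z$ denotes its proposal at height $s$. In both cases $Z\in D_s$ implies $T_{D_s}<\infty$. Since $\int|D_s|\,ds=1$, the inequality follows. From a point in a ball, convexity shows that the chain returns to the ball if and only if $Z_1$ lies in it. This gives the equality. ∎

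**(ii)** Decomposing by the last visit to $D$, as in the classical formula for the range of a random walk [17], gives

$$\mathbb E\Big|\bigcup_{k=0}^{n-1}(D-S_k\Phi)\Big|=\sum_{k=0}^{n-1}\int_D\mathbb P_x(T_D>k)\,dx.$$

Condition on the jump lengths and apply (i). Dividing by $n$ and letting $n\to\infty$ yields $\operatorname{cap}(D)\ge(1-\varepsilon_d)\operatorname{cap}(D^*)$. Lemma 5.2 completes the proof. ∎

### 5.3 Proof of Theorem 3.2

**(i)** Put $D=A\cup B$, and rescale so that $r(D)=\sqrt d$. Then $\sigma\sqrt d\ge\ell$. Write $a=|A|$, $b=|B|$ and $\mathcal F(A,B)=\int_A\mathbb P_x(Z\in B)\,dx$.

Symmetry of the proposal gives $\mathcal F(A,B)\le a\wedge b$. Also $J_\ell(a,b)\ge2\mathsf N(-\ell/2)(a\wedge b)$. These bounds settle the case $\ell<2\eta$, so assume that $\ell\ge2\eta$.

Apply Proposition 5.1 to $D$. We discard three kinds of move from $A$ to $B$.

1. Moves with $R_1<(1-\eta)\ell$. Chebyshev's inequality for the $\chi^2_d$ law bounds their mass by $2a/(\eta^2d)\le\eta a$.
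2. Moves with $(x,\Phi)\in\mathcal E$. Their mass is at most $\eta^2|D|$.
3. Moves with $R_1\ge\eta$ and an endpoint in $D_2$.

By Proposition 5.1(ii), moves of the third kind have mass at most

$$c\eta^4|D|\sum_{k\ge1}\mathbb E[S_k^{-2};S_k\ge\eta].$$

Each interval $[j\eta,(j+1)\eta)$ contains on average at most $1/\mathbb P(R_1\ge\eta)\le2$ of the $S_k$. This mass is therefore at most $c\eta^2|D|$.

By Proposition 5.1(i), every remaining move satisfies

$$\Phi\cdot\big(V(Z)-V(x)\big)\ge\ell':=(1-10\eta)(\ell\wedge L).$$

For any real $\theta$, it follows that

$$\Phi\cdot V(x)\le\theta-\ell'/2\qquad\text{or}\qquad(-\Phi)\cdot V(Z)\le-\theta-\ell'/2.$$

Symmetry of the proposal means that the mass of moves within $C$ is invariant under $(x,\Phi,Z)\mapsto(Z,-\Phi,x)$. The remaining moves therefore have mass at most

$$\int_A\mathbb P\big(\Phi\cdot V(x)\le\theta-\ell'/2\big)dx+\int_B\mathbb P\big(\Phi\cdot V(x)\le-\theta-\ell'/2\big)dx.$$

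We use the elementary bound

$$\sup_t|\mathsf N(st)-\mathsf N(t)|\le c|s-1|\qquad(1/2\le s\le2).\tag{7}$$

Write $\Phi=G/|G|$. With probability at least $1-\eta$, the ratio $|G|/\sqrt d$ is within $\eta$ of $1$. By (2) and (7), the distribution function of $\Phi\cdot V(x)$ is uniformly within $c\eta$ of $\mathsf N$. Hence

$$\mathcal F(A,B)\le a\,\mathsf N(\theta-\ell'/2)+b\,\mathsf N(-\theta-\ell'/2)+c\eta(a+b).$$

If $\ell\le L$, choose $\theta=(1-10\eta)\log(b/a)/\ell$ and apply (7). If $\ell>L$, choose $\theta=0$ and use $\mathsf N(-\ell'/2)\le\mathsf N(-\sqrt{\log d})\le\eta$. This proves (i).

**(ii)** Rescale so that $|C|=1$. For $f:C\to[0,1]$, define

$$M_f(v)=\sup_{B\subset C,\ |B|\le v}\int_Bf=\int_0^1\min\big(|\{f>s\}|,v\big)\,ds.$$

Apply (i) to the level sets of $f$, and use the symmetry of $Q$. This gives

$$M_{Qf}(v)\le\mathbb EM_f\big(\min(1,vW)\big)+2\varepsilon_d\qquad(0\le v\le1).$$

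The required probability is $M_{Q^n1}(1)$. Iterating bounds it by $\mathbb Ev_n+2n\varepsilon_d$, where $v_0=1$ and $v_k=\min(1,v_{k-1}W_k)$. Now $v_n=\min(1,W_n,W_nW_{n-1},\dots,W_n\cdots W_1)$, and reversing the indices proves (ii).

**(iii)** Since $Q$ has a symmetric nonnegative kernel, it suffices to bound $\langle Qf,f\rangle$ for $f\ge0$. Let $a_s=|\{f>s\}|$, and let $f^\#$ be the decreasing rearrangement of $f$ on $(0,\infty)$. For $y>0$, Cauchy–Schwarz gives

$$\int_0^\infty\!\!\int_0^\infty\min(a_s,ya_t)\,ds\,dt=\int_0^\infty f^\#(v)f^\#(v/y)\,dv\le\sqrt y\,\|f\|_2^2.\tag{8}$$

Part (i), together with $\mathcal F(A,B)\le a\wedge b$, implies

$$\mathcal F(A,B)\le\mathbb E\min(a,bW)+\min(a,2\varepsilon_db)+\min(b,2\varepsilon_da).$$

Integrate this over pairs of level sets of $f$ and use (8). We obtain $\|Q\|\le\mathbb E\sqrt W+2\sqrt{2\varepsilon_d}$, and $\mathbb E\sqrt W=e^{-\ell^2/8}$.

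**(iv)** Centre the balls at the origin. On a ball, $Q$ is the kernel of the ordinary Gaussian walk killed on exit. Let $X_0$ be uniform on $C$, let $X_k=X_{k-1}+\sigma G_k$, and put $v(x)=(|x|/r(C))^d$. Then

$$\log\frac{v(X_k)}{v(X_{k-1})}=\frac d2\log\Big(1+\frac{2\sigma X_{k-1}\cdot G_k+\sigma^2|G_k|^2}{|X_{k-1}|^2}\Big)=\ell\,\frac{X_{k-1}\cdot G_k}{|X_{k-1}|}+\frac{\ell^2}2+o_{\mathbb P}(1).$$

Thus $(v(X_k))_{k\le n}$ converges in law to $(U/(W_1\cdots W_k))_{k\le n}$, with $U$ independent and uniform on $(0,1)$. This gives the limits for (i) and (ii).

For (iii), test $Q$ on $v^{-1/2}1_{\{e^{-M}\le v\le1\}}$. The Rayleigh quotient converges to $\mathbb E[\sqrt W(1-|\log W|/M)_+]$, which tends to $e^{-\ell^2/8}$ as $M\to\infty$. ∎

### 5.4 Proof of Theorem 3.3

We first compare sets on a single line, and then compare the families of their chord lengths. Put $\Theta(w)=\int_0^w\bar F$.

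**Lemma 5.3.** Let $E\subset\mathbb R$ have finite length, and let $e(x)=\mathbb P(x+S_k\notin E\text{ for all }k\ge1)$. If the jumps have a decreasing hazard rate, then

$$\int_Ee\ge\Theta(|E|),$$

with equality for intervals.

*Proof.* Equality for intervals is immediate. For general $E$ we may assume that $\int_Ee<\Theta(\infty)$. Define $w(x)$ by $\Theta(w(x))=\int_x^\infty1_Ee$.

Since $\sum_{k\ge0}\mathbb P(S_k\le t<S_{k+1})=1$ for $t\ge0$, every measurable $g\ge0$ satisfies

$$\int_0^\infty\bar F(t)\sum_{k\ge0}\mathbb Eg(x+t+S_k)\,dt=\int_x^\infty g.\tag{9}$$

Taking $g=1_E$ shows that, from almost every starting point, $E$ is visited finitely often almost surely. Let $H(y)=\mathbb P(y+S_k\in E\text{ for some }k\ge0)$. Decomposing by the last visit and taking $g=1_Ee$ in (9) gives

$$\int_0^\infty\bar F(t)H(x+t)\,dt=\int_0^{w(x)}\bar F(t)\,dt.$$

Since $0\le H\le1$ and $p/\bar F$ is nonincreasing, the bathtub principle [3, Theorem 1.14] yields

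$$1-e(x)=\int_0^\infty p(t)H(x+t)\,dt\le\int_0^{w(x)}p(t)\,dt.$$

Thus $e(x)\ge\bar F(w(x))$. The function $w$ is Lipschitz and tends to zero at $+\infty$. Almost everywhere,

$$-w'(x)=\frac{1_E(x)e(x)}{\bar F(w(x))}\ge1_E(x).$$

Hence $w(-\infty)\ge|E|$, as required. ∎

Give the space of oriented lines the measure $d\gamma$ obtained by choosing the direction $\Phi$ and then using Lebesgue measure on $\Phi^\perp$. Let $\mathcal Xf(\gamma)$ be the integral of $f$ along $\gamma$. Then

$$\int\mathcal Xf\,d\gamma=\int f,\qquad\|\mathcal Xf\|_2^2=\frac2{|\mathbb S^{d-1}|}\iint\frac{f(x)f(y)}{|x-y|^{d-1}}\,dx\,dy.\tag{10}$$

For $s>0$, put $\Psi_s(w)=\int_0^w\min(t,s)\,dt$.

**Lemma 5.4.** If $0<|D|<\infty$, then $\int\Psi_s(\mathcal X1_D)\,d\gamma\le\int\Psi_s(\mathcal X1_{D^*})\,d\gamma$.

*Proof.* By (10) and the Hardy–Littlewood–Sobolev inequality, $\mathcal X$ is bounded from $L^{2d/(d+1)}$ to $L^2$. For $g\in L^{2d/(d-1)}$, define

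$$[g]=\sup\Big\{\int fg:\ f\in L^{2d/(d+1)},\ \|\mathcal Xf\|_2\le1\Big\}.$$

By Plancherel's theorem, $[g]^2$ is a constant multiple of $\iint|g(x)-g(y)|^2|x-y|^{-d-1}dx\,dy$. The fractional Pólya–Szegő inequality [18, Theorem A.1] states that $[g^*]\le[g]$ for $g\ge0$.

Let $v=\min(\mathcal X1_D,s)$, and let $g(x)$ be the average of $v$ over the lines through $x$. This is the adjoint of $\mathcal X$ applied to $v$. Hence $0\le g\le s$, $g\in L^{2d/(d-1)}$ and $[g]\le\|v\|_2$. It follows that

$$\int\Psi_s(\mathcal X1_D)\,d\gamma=\int_Dg-\tfrac12\|v\|_2^2\le\int_{D^*}g^*-\tfrac12[g^*]^2.\tag{11}$$

Put $r=r(D)$. For $0<t<2r$, let $k_t(x)$ be $(r^2-t^2/4-|x|^2)^{-1/2}$ where the bracket is positive, and zero elsewhere, divided by $\int_{-1}^1(1-y^2)^{-1/2}dy$. Direct integration shows that $\mathcal Xk_t=1_{\{\mathcal X1_{D^*}>t\}}$ and $\int_0^{2r}k_t\,dt=1_{D^*}$. Thus $h=\int_{s\wedge2r}^{2r}k_t\,dt$ satisfies

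$$0\le h\le1_{D^*},\qquad\mathcal Xh=(\mathcal X1_{D^*}-s)_+.$$

Since $g^*\le s$, the right side of (11) is at most

$$s\int h+\int(1_{D^*}-h)g^*-\tfrac12[g^*]^2\le s\int h+\tfrac12\|\mathcal X(1_{D^*}-h)\|_2^2.$$

The last expression equals $\int\Psi_s(\mathcal X1_{D^*})\,d\gamma$, because $\Psi_s(w)=s(w-s)_++\frac12\min(w,s)^2$. ∎

*Proof of Theorem 3.3.* Applying Lemma 5.3 on each line gives

$$\operatorname{cap}(D)\ge\int\Theta(\mathcal X1_D)\,d\gamma,$$

with equality for $D^*$. Let $\beta$ be the measure on $(0,\infty)$ with $\beta((s,\infty))=p(s)$. Then $\Theta(w)=w-\int\Psi_s(w)\,\beta(ds)$. By (10),

$$\operatorname{cap}(D)-\operatorname{cap}(D^*)\ge\int\beta(ds)\int\big(\Psi_s(\mathcal X1_{D^*})-\Psi_s(\mathcal X1_D)\big)\,d\gamma.\tag{12}$$

The inner integral is nonnegative by Lemma 5.4. Lemma 5.2 now proves the first assertion.

For the second, take $D=C$ and $s>2r$. We have $\Psi_s(w)\le w^2/2$, with equality for $w\le2r$. The inner integral in (12) is therefore at least

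$$\tfrac12\big(\|\mathcal X1_{C^*}\|_2^2-\|\mathcal X1_C\|_2^2\big).$$

Frank and Lieb [19, Theorem 4] prove that, for $0<\lambda<d$, the integral of $|x-y|^{-\lambda}$ over $C^*\times C^*$ exceeds that over $C\times C$ by at least $c_{d,\lambda}|C|^{2-\lambda/d}\alpha(C)^2$. Apply this with $\lambda=d-1$ and use (10). Since $\beta((2r,\infty))=p(2r)$, dividing (12) by $|C|$ and using Lemma 5.2 finishes the proof. ∎
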